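# Belief Features in POMDPs: Tight Bounds in the Sensor Capacity at Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** A controller for a Partially Observable Markov Decision Process often sees the belief state only through the expectations of finitely many functions, called features. We determine how the number of features required for near-optimal control grows with the capacity $I$ of the sensor. The expectations are taken to be exact, and the bounds are worst-case over models and over distributions of the initial belief. With $m$ actions, horizon $n\ge2$ and expected regret $\varepsilon$, $O((m\log m)^nI^{n-2})$ features suffice, whatever the state space and the dynamics. Conversely, for $n\ge3$ and every $\varepsilon<1$, $\Omega((mI)^{n-2})$ features are necessary once $m$ and $I/\log m$ are large enough. The constants depend on $n$ and $\varepsilon$. For $q$ observation symbols the order is thus $(\log q)^{n-2}$, whereas a compression that is accurate at all beliefs simultaneously can require order $q^{n-1}$.

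**Key-words:** Partially Observable Markov Decision Processes, belief features, belief compression, linear sketches, lower bounds

## 1 Introduction

A Partially Observable Markov Decision Process (POMDP) consists of hidden states $X_t\in X$, observations $Y_t\in Y$ and actions $A_t\in A$. Here $X$ and $Y$ are arbitrary standard Borel spaces and $A$ has $m\ge2$ elements. A policy $\pi$ is judged by

$$J(\pi)=\mathbb E\Big[\sum_{t=1}^n r_t(X_t,A_t)\Big],\qquad r_t\ge0,\quad \sum_{t=1}^n\sup r_t\le1. \tag{1}$$

This normalization covers terminal, averaged and discounted rewards.

The **state process** follows arbitrary Markov kernels, $X_{t+1}\sim P_{A_t}(X_t,\cdot)$. The **observation** $Y_t$ has density $g(X_t,\cdot)$ with respect to a probability measure $\nu$. These objects may depend on time. Our only assumption on them is that, for some $I\ge1$,

$$\sup_x\int g(x,y)\log g(x,y)\,\nu(dy)\le I. \tag{2}$$

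We then say that the sensor has **capacity** at most $I$. An alphabet of $q$ symbols has capacity at most $\log q$. A Gaussian sensor in $\mathbb R^p$ with bounded signal-to-noise ratio has capacity $O(p)$.

The **belief state** $b_t$ is the law of $X_t$ given what has been observed. The initial belief $b_1$ summarizes a past that may be arbitrarily long. Beliefs are sufficient for optimal control, but they have infinite dimension in general. Coquelin, Deguest and Munos (2008) therefore optimize policies of the form

$$A_t=\pi_t\big(b_t(f_t)\big),\qquad f_t:X\to\mathbb R^K,\qquad b(f)=\int f\,db, \tag{3}$$

where the components of $f_t$ are **belief features**. They estimate $b_t(f_t)$ with a particle filter and tune $\pi$ by gradient ascent. The sufficiency of $b_t$ does not pass to $b_t(f_t)$, however, and no optimizer can recover what the features have discarded. We ask **how large $K$ must be for the class (3) to contain a near-optimal policy**.

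Several lines of work bear on this question. Predictive state representations (Littman et al., 2001) and value-directed compression (Poupart & Boutilier, 2002) give lossless linear features. Their number can be of order $q^{n-1}$, which is exponential in the capacity. Lossy methods (Roy et al., 2005; Zhou et al., 2010) rely on the beliefs staying near a low-dimensional family. Finite-window policies (Kara & Yüksel, 2022; Golowich et al., 2023) rely on stability of the filter. Kutay et al. (2026) study the different restriction of finite memory.

Sparse sampling (Kearns et al., 2002) has a cost independent of the state space, but its samples are drawn after the belief is known, so it does not produce features. Particle planners come with guarantees under bounded likelihood ratios (Lim et al., 2023; Tan & Xu, 2026). We know of no earlier guarantee for (3) that is polynomial in $I$ for general models.

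Section 2 defines the least number $K^*$ of features that ensures expected regret $\varepsilon$. Section 3.1 explains why the usual form of compression is exponentially costly. Our contribution is in Sections 3.2 and 3.3. For fixed $n\ge3$ and $\varepsilon\in(0,1)$, and for $m$ and $I/\log m$ large enough, we prove

$$c\,(mI)^{n-2}\ \le\ K^*\ \le\ C\,m^2(\log m)^n\,(mI)^{n-2}. \tag{4}$$

Thus the state space plays no role, and each further decision multiplies $K^*$ by about $mI$, although the tree of histories branches by $mq$. Section 4 treats Gaussian sensors, discounting, continuous actions and particles. Proofs are in the appendices.

## 2 Belief features

### 2.1 Value of a belief

We use the dynamic programming recursion (Smallwood & Sondik, 1973) in unnormalized form. For a finite positive measure $z$ on $X$, put $z_{a,y}(\varphi)=z\big(P_a[g(\cdot,y)\varphi]\big)$. Set $V_{n+1}=0$ and

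$$Q_t(z,a)=z(r_t(\cdot,a))+\int V_{t+1}(z_{a,y})\,\nu(dy),\qquad V_t(z)=\max_aQ_t(z,a).$$

By induction, each function $V=V_t$ or $V=Q_t(\cdot,a)$ is positively homogeneous and satisfies

$$0\le V(z)\le z(1),\qquad V(z)\le V(z+z')\le V(z)+V(z'). \tag{5}$$

The optimal performance is $V_1(b_1)$. A telescoping sum gives the **regret** of a policy:

$$V_1(b_1)-J(\pi)=\sum_{t=1}^n\mathbb E\big[V_t(b_t)-Q_t(b_t,A_t)\big]. \tag{6}$$

### 2.2 Counting features

A **$K$-feature policy** is a policy (3) with bounded measurable $f_t$ and measurable, possibly randomized, $\pi_t$. The numbers $b_t(f_t)$ are available with infinite precision.

Let $K^*(n,m,I,\varepsilon)$ be the least $K$ with the following property. For every POMDP satisfying (1) and (2), and every law $\Lambda$ of $b_1$, some $K$-feature policy has regret at most $\varepsilon$ on average over $\Lambda$. The features and the policy may both be tailored to the model and to $\Lambda$.

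## 3 A sketching approach

### 3.1 Naive compression

Suppose that there are $q$ observation symbols. Unrolling the recursion shows that $Q_t(b,\cdot)$ is determined by at most $2m^nq^{n-1}$ linear functionals of $b$, one for each possible continuation of the history. Allowing a constant loss does not improve the order in $q$ if one policy must work at every belief.

**Proposition 1.** *For $n\ge2$ there is a POMDP with two actions and $q$ observation symbols in which every $K$-feature policy with $K\le q^{n-1}/4$ has regret at least $1/12$ at some initial belief.*

The bad belief in this statement depends on the features. This suggests drawing the features at random, so that any given belief is unlikely to be bad.

### 3.2 Pooled features

To estimate $Q_t(b,a)$ by Monte Carlo, one would sample observations that are likely under $b$. Features must be chosen before $b$ is known. We therefore draw a random pool of observations from $\nu$ and add up their likelihoods. Applied to $b$, the pooled likelihood gives a mixture of posteriors.

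If the pool has the right size, one observation occasionally dominates the mixture, and the total mass of the mixture reveals this. There are $O(I)$ orders of magnitude to try for the size, so each observation costs a factor $I$. At the last observation, random signs let us merge all sizes into one pool and save that factor.

The ingredients come from data streams: subsampling at all scales (Indyk & Woodruff, 2005), stable projections (Indyk, 2006), and sketches for sums of norms (Andoni et al., 2009, 2011). These last are the closest precedent for the construction. They concern finite arrays and give bounds up to polylogarithmic factors, which are exactly the factors that we need to determine.

Fix a Lipschitz function $w\ge0$ supported in $[1,4]$, with $\int w(s)\,ds/s=1$. For $\delta\in(0,1/4]$ put

$$G=e^{2I/\delta},\qquad \bar g=\min(g,G),\qquad \ell=\log(4G/\delta),\qquad \beta=\delta^2/\log(2m).$$

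---

**Algorithm 1.** Sketch$(t)$ returns random features $f$ and estimates $\widehat Q_a$ that are functions of $b(f)$.

**If $t=n$:** return $f=(r_n(\cdot,a))_{a\in A}$ and $\widehat Q_a=b(r_n(\cdot,a))$.

**Otherwise:** set $M=\lceil\delta^{-4}I\log 2m\rceil$ if $t\le n-2$, and $M=\lceil\delta^{-4}\log^22m\rceil$ if $t=n-1$. For each action $a$, repeat steps 1–4 independently $M$ times.

1. **Pool.** If $t\le n-2$, draw $\tau$ with density $1/(\ell\tau)$ on $[\delta/4,G]$, then a Poisson process $(y_i)$ with intensity $\delta\tau\nu$. Set $\psi=\tau^{-1}\sum_i\bar g(\cdot,y_i)$.

   If $t=n-1$, draw a Poisson process $(y_i,u_i)$ on $Y\times(0,2G]$ with intensity $2\beta\,\nu(dy)\,du$, and independent fair signs $\epsilon_i$. Set $\psi=\sum_i\epsilon_i\,\bar g(\cdot,y_i)/u_i$.

2. **Recurse.** Obtain $(f',\widehat Q')$ from an independent call to Sketch$(t+1)$.

3. **Add features.** Add $P_a\psi$ and $P_a(\psi f')$ to $f$. Write $S$ and $v$ for their expectations under $b$.

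4. **Score.** Put $T=0$ if $w(S)=0$, and otherwise
$$T=\frac\ell\delta\,w(S)\,S\,\max_{a'}\widehat Q'_{a'}(v/S)\quad(t\le n-2),\qquad T=\frac{w(S)}\beta\min\big(4,\max_{a'}v_{a'}^+\big)\quad(t=n-1).$$

**Return** $f$, completed with the features $r_t(\cdot,a)$, and $\widehat Q_a=\min\big(1,\ b(r_t(\cdot,a))+\bar T_a\big)$, where $\bar T_a$ is the mean of the $M$ scores of action $a$.

---

The policy uses an independent call to Sketch$(t)$ at each time $t$ and plays an action maximizing $\widehat Q_a$.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $n\ge2$, $\varepsilon\in(0,1)$ and $\delta=c\varepsilon/n^2$. In every POMDP satisfying (1) and (2), and from every initial belief, the policy above has regret at most $\varepsilon$ on average over the draw of its features. It uses at most*

$$K=\big(Cn^8\varepsilon^{-4}\,m\log m\big)^n\,I^{n-2}$$

*features. In particular, $K^*(n,m,I,\varepsilon)\le K$.*

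The map from feature values to actions depends only on $(n,m,I,\varepsilon)$ and $t$. The model enters only through the features. Each of them is an expectation along a fixed sequence of actions, so their construction involves no optimization.

### 3.3 A matching lower bound

For $n=2$ the bound does not depend on the sensor. Sparse sampling might suggest that the same can be achieved at every horizon. Our second result shows that all $n-2$ factors of $I$ are necessary.

**Theorem 3.** *Let $n\ge3$, $d\ge2$ and $0<\varepsilon<(1-1/d)^n$. There is $c=c(n,d,\varepsilon)>0$ with the following property. If $m\ge d$ and $\log q\ge c^{-1}\log m$, there are a finite POMDP with $m$ actions and $q$ observation symbols, and a law $\Lambda$, for which every $K$-feature policy with*

$$K\le c\,(m\log q)^{n-2}$$

*has average regret greater than $\varepsilon$. This holds even if all decisions after the first use the full belief.*

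Every $\varepsilon<1$ is allowed when $d$ is large. Taking $q=\lfloor e^I\rfloor$ gives (4).

In the proof, the best first action is hidden in a random tree of states. It can be detected only by comparing two children of a node, each of which must be examined in the same way. At each of $n-2$ levels, the features must therefore anticipate both the degree of the tree and the action that reveals it. There are about $m\log q$ possibilities per level. Noise added to the belief prevents a feature from serving many of these combinations at once.

## 4 Applications

**Corollary 4.** *Fix $n\ge3$, $m\ge2$ and $\varepsilon>0$. In (i)–(iii), "needed" refers to the worst case over the stated class, for average regret $\varepsilon$.*

*(i) **Gaussian sensors.** Let $Y_t=\phi(X_t)+\mathcal N(0,\mathrm{Id}_p)$ with $|\phi|^2\le\rho p$, where $\rho>0$ is fixed. If $\varepsilon<(1-1/m)^n$, the number of features needed is $\Theta(p^{n-2})$ as $p\to\infty$.*

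*(ii) **Discounting.** Consider the criterion $(1-\gamma)\,\mathbb E\sum_{t\ge1}\gamma^{t-1}r(X_t,A_t)$, with $\gamma\in(0,1)$ and $0\le r\le1$. If $\gamma^n<\varepsilon<\gamma^{n-1}(1-1/m)^n$, the number of features needed is $\Theta(I^{n-2})$ as $I\to\infty$.*

*(iii) **A fixed prior.** Let $b_1$ be the posterior of a fixed prior after one observation of capacity at most $I$. If $\varepsilon<(1-1/m)^n$, the number of features needed is still $\Theta(I^{n-2})$.*

*(iv) **Continuous actions.** Replace $A$ by a fixed compact subset of a Euclidean space. Suppose that $r_t(x,a)$, and $P_a(x,\cdot)$ in total variation, are Lipschitz in $a$ with a fixed constant. Then $O(I^{n-2})$ features suffice.*

In (ii) the exponent equals $\lceil\log\varepsilon/\log\gamma\rceil-2$.

Exact features can be exponentially more economical than particles.

**Proposition 5.** *In the instance of Theorem 3, any controller whose first action depends on $b_1$ only through $N\le q^{1/7}$ independent draws from $b_1$ has average regret greater than $\varepsilon$.*

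Our results concern what the policy class (3) can represent. They do not make its features cheap to estimate, as Proposition 5 shows. The constants deteriorate quickly with $n$, and particular models may need far fewer features than the worst case. The order in $I$ is exact, but the factor $m^2(\log m)^n$ in (4) remains open.

## A Proof of Proposition 1

We use a classical argument on widths (Pinkus, 1985). The hidden state is $(y,s)\in[q]^{n-1}\times\{\pm1\}$, together with a record of the first action. The observations reveal $y$ one coordinate at a time. The first action either secures a final reward of $3/4$ or gambles. After a gamble, the last action is a guess of $s$ and earns $1$ if correct.

Put $D=q^{n-1}$. For $v\in[-1,1]^D$ let $b_v(y,s)=(1+sv_y)/(2D)$. Gambling is worth $1/2+\|v\|_1/(2D)$.

The polytope $\{v\in[-1,1]^D:b_v(f_1)=b_0(f_1)\}$ is cut out of the cube by $K$ linear equations. Any vertex $v$ therefore has at least $D-K$ coordinates equal to $\pm1$. Gambling is worth at least $7/8$ at this $b_v$, and $1/2$ at $b_0$. The policy gambles with the same probability $p$ at both, so one of its regrets is at least $\max(p/4,(1-p)/8)\ge1/12$. ∎

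## B Proof of Theorem 2

In this appendix $C$ denotes universal constants. Let $(f,\widehat Q)$ be the output of Sketch$(t)$ and define

$$e_t=\sup_b\ \mathbb E\max_a\big|\widehat Q_a-Q_t(b,a)\big|,$$

where $b$ ranges over all probability measures on $X$. Clearly $e_n=0$. The pools are almost surely finite, so the features are bounded.

Fix $t<n$, $b$ and $a$, and put

$$z_y(\varphi)=b\big(P_a[\bar g(\cdot,y)\varphi]\big),\qquad p(y)=z_y(1),\qquad H=\int V_{t+1}(z_y)\,\nu(dy).$$

Then $p\le G$ and $\int p\,d\nu\le1$. Since $g\log g\ge-1/e$, assumption (2) gives $\int(g-\bar g)\,d\nu\le(I+1/e)/\log G\le\delta$ for every $x$. By (5),

$$\big|Q_t(b,a)-b(r_t(\cdot,a))-H\big|\le\delta. \tag{7}$$

**Lemma 6.** *Let $t\le n-2$, $Z=\tau^{-1}\sum_iz_{y_i}$ and $S=Z(1)$. For every measurable, positively homogeneous $V$ satisfying (5),*

$$\Big|\frac\ell\delta\,\mathbb E[w(S)V(Z)]-\int V(z_y)\,\nu(dy)\Big|\le C\delta.$$

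*Proof.* At most one point carries more than half of the mass $S$. Hence (5) gives

$$\frac1\tau\sum_iV(z_{y_i})\,\mathbf 1\{p(y_i)/\tau>S/2\}\ \le\ V(Z)\ \le\ \frac1\tau\sum_iV(z_{y_i}).$$

Mecke's formula (Last & Penrose, 2017, Theorem 4.1) states that a Poisson process $\Pi$ with intensity $\mu$ satisfies $\mathbb E\sum_{y\in\Pi}F(y,\Pi)=\int\mathbb EF(y,\Pi+\delta_y)\,\mu(dy)$ for $F\ge0$. Apply it given $\tau$. It follows that $(\ell/\delta)\mathbb E[w(S)V(Z)]$ lies between the two integrals $\int V(z_y)\,k_\pm(p(y))\,\nu(dy)$, where

$$k_+(p)=\int_{\delta/4}^G\mathbb E_\tau\big[w(p/\tau+S)\big]\frac{d\tau}\tau,\qquad k_-(p)=\int_{\delta/4}^G\mathbb E_\tau\big[w(p/\tau+S)\mathbf 1_{S<p/\tau}\big]\frac{d\tau}\tau.$$

Here $\mathbb E_\tau$ is expectation given $\tau$, and $\mathbb E_\tau S\le\delta$.

For the lower bound, let $p\in[\delta,G]$ and keep only $\tau\in[p/4,p]$. Then $\mathbb P_\tau(S\ge p/\tau)\le\delta$. As $w$ is Lipschitz, the expectation in $k_-$ is at least $w(p/\tau)-C\delta$. Thus $k_-(p)\ge1-C\delta$. The set where $p(y)<\delta$ contributes at most $\delta$ to $\int V(z_y)\,d\nu$.

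For the upper bound, the range $\tau<p/4$ contributes nothing to $k_+(p)$, and the range $[p/4,2p]$ contributes at most $1+C\delta$. For $\tau>2p$, the integrand vanishes unless $S\in[1/2,4]$. In that case $S$ equals its part $S'$ coming from points with $p(y_i)\le4\tau$. Since $\mathbb E_\tau S'\le1/4$, Chebyshev's inequality gives

$$\mathbb P_\tau(S'\ge1/2)\le\frac{16\delta}\tau\int p(y)^2\,\mathbf 1_{p(y)\le4\tau}\,\nu(dy).$$

The integral of the right side against $d\tau/\tau$ over $(0,\infty)$ is $64\delta\int p\,d\nu\le64\delta$. So $k_+\le1+C\delta$. ∎

For $t\le n-2$, let $W=(\ell/\delta)w(S)S$. Lemma 6 with $V(z)=z(1)$ gives $\mathbb EW\le1+C\delta$. When $W>0$, the measure $Z/S$ is a belief independent of $f'$, and $v/S=(Z/S)(f')$. Conditioning on the pool and applying Lemma 6 to $V_{t+1}$, we obtain

$$|\mathbb ET-H|\le C\delta+(1+C\delta)e_{t+1},\qquad 0\le T\le CI/\delta^2,\qquad \mathbb ET\le C. \tag{8}$$

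**Lemma 7.** *For $t=n-1$, we have $|\mathbb ET-H|\le C\delta$ and $0\le T\le C/\beta$.*

*Proof.* Let $\mathbf v(y)=\big(p(y),(z_y(r_n(\cdot,a')))_{a'}\big)\in\mathbb R^{1+m}$, whose sup norm is $p(y)$. Then

$$\beta T=\Psi\Big(\sum_i\epsilon_i\mathbf v(y_i)/u_i\Big),\qquad \Psi(S,v)=w(S)\min\big(4,\max_{a'}v_{a'}^+\big).$$

The function $\Psi$ is bounded by $C$, is $C$-Lipschitz for the sup norm, and vanishes when $S\le1$.

Call $s_i=p(y_i)/u_i$ the size of point $i$. The nonzero sizes have intensity at most $2\beta\,ds/s^2$. Say that a point is large if its size exceeds $1/2$. The number of large points is Poisson with mean at most $4\beta$. They are independent of the sum $\Xi$ of the other terms.

The small points satisfy $\mathbb E\sum s_i^2\le\beta$. The maximal inequality for sums with random signs gives

$$\mathbb E\|\Xi\|_\infty\le\sqrt{2\beta\log(2m+2)}\le C\delta.$$

For $\theta>0$, the first coordinate $\Xi_0$ satisfies

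$$\log\mathbb Ee^{\theta\Xi_0}\le2\beta\int_0^{1/2}\frac{\cosh\theta s-1}{s^2}\,ds\le2\beta e^{\theta/2}.$$

Taking $e^{\theta/2}=1/\beta$ gives $\mathbb P(\Xi_0\ge1)\le e^2\beta^2$. Thus the event with no large point contributes $O(\beta^2)$ to $\mathbb E\Psi$. So does the event with two or more.

By the Lipschitz bound, the event with exactly one large point contributes

$$\beta\int\!\!\int_0^{2G}\Psi(\mathbf v(y)/u)\,du\,\nu(dy)+O(\beta\delta+\beta^2).$$

Here we used that $\Psi$ vanishes on a single term that is small or has a negative sign. With $s=p(y)/u$ we have $\Psi(\mathbf v(y)/u)=w(s)\,s\,V_n(z_y)/p(y)$. Since $p(y)\le G$, the inner integral equals $V_n(z_y)\int w(s)\,ds/s=V_n(z_y)$. Dividing by $\beta\le\delta$ proves the lemma. ∎

If a score lies in $[0,B]$ and has mean at most $C$, Bernstein's inequality and a union bound give

$$\mathbb E\max_a|\bar T_a-\mathbb E\bar T_a|\le C\sqrt{B\log(2m)/M}+CB\log(2m)/M.$$

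Our choices of $M$ make this at most $C\delta$. Together with (7), (8) and Lemma 7, this yields $e_t\le(1+C\delta)e_{t+1}+C\delta$. Hence $e_t\le Cn\delta$ when $\delta\le1/n$.

The features used at time $t$ are independent of $b_t$. By (6), the expected regret is at most $2\sum_te_t\le Cn^2\delta\le\varepsilon$.

The numbers of features satisfy $K_n=m$ and $K_t=m(1+M(1+K_{t+1}))\le3mMK_{t+1}$, which gives the stated bound. Finally, for any $\Lambda$, Fubini's theorem provides one realization of the features with average regret at most $\varepsilon$. ∎

## C Proof of Theorem 3

Two standard ideas enter this proof. One is to mask a signal with noise and use that a projection of rank $K$ has trace $K$, as in lower bounds for linear sketches (Andoni et al., 2013). The other is superadditivity of information over independent coordinates (Bar-Yossef et al., 2004).

Constants $C$ now depend only on $(n,d,\varepsilon)$. Put $h=n-1$ and $k=\lfloor m/d\rfloor$. Fix $\eta$, the reciprocal of an integer, so small that both factors below are positive and

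$$(1-1/d-2\eta)\big((1-1/d)^h-(h+4)\eta\big)>\varepsilon. \tag{9}$$

Let $L=\lfloor\log_2(\eta q)/(6h)\rfloor$ and $R=2^{2hL}$. When $c$ is small, the hypothesis on $q$ makes $L$ larger than any prescribed constant and gives

$$kL\ge C^{-1}m\log q,\qquad 2^{L/4}\ge(kL)^{h-1}. \tag{10}$$

### C.1 The instance

**The POMDP.** We use $R^3/\eta\le q$ symbols, of which $R^3$ are called *safe*. An *array* $x$ assigns a symbol to each word over $[k]$ of length $1,\dots,h$. A *table of order $t$* is a map $[d]^t\to[d]$.

The state consists of an array $x$, a table $j$ of order $h$, and the list of past actions. Only this list changes, and it is initially empty. An action is a pair $(e_t,s_t)\in[d]\times[k]$, made of a *guess* and a *probe*. Any remaining actions are duplicates. The observation is $Y_{t+1}=x_{s_1\dots s_t}$. The only reward is at time $n$. It is $1$ if all observations were safe and $e_n=j(e_1\dots e_h)$, and $0$ otherwise.

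**A random law on tables.** Let $J$ be a table of order $t-1$. Call a word $\alpha e\in[d]^t$ *correct for $J$* if $e=J(\alpha)$. Draw an independent uniform value in $[d]$ for each correct word. Let $\Gamma$ be the law of the table of order $t$ that takes these values at correct words and independent uniform values elsewhere. We write $\Gamma\sim\mathcal G(J)$. With $U$ denoting the uniform law on tables of the relevant order,

$$\mathbb E[\Gamma\mid J]=U\quad\text{for every }J. \tag{11}$$

**The tree.** Draw the following independently and uniformly:

- a guess $e^*\in[d]$;
- a sequence of probes $\sigma\in[k]^h$;
- degrees $D_2,\dots,D_h\in\{2^L,2^{L+1},\dots,2^{2L-1}\}$.

Put $D_1=R/(D_2\cdots D_h)\ge2^L$. Consider the tree of depth $h$ in which nodes at depth $t-1$ have $D_t$ children. It has $R$ leaves.

Give each non-root node an independent uniform safe label. For a leaf $v$, define the array $x^v$ as follows. Its entry at $\sigma_1\dots\sigma_t$ is the label at depth $t$ on the path to $v$. Its other entries are independent uniform symbols.

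Each node $v$ at depth $t\ge1$ also carries a table $J_v$ of order $t-1$ and a law $\Gamma_v\sim\mathcal G(J_v)$, drawn with fresh randomness. At depth one, $J_v=e^*$. The tables of the children of $v$ are independent draws from $\Gamma_v$.

**The belief.** Let $\mathcal P$ be the set of laws that $\mathcal G$ can produce from tables of order $h-1$. Its size depends only on $d$ and $h$. Draw $R$ independent *noise pairs* $(x^i,\Gamma_i)$, uniform over arrays and over $\mathcal P$. Draw independent $\xi_i\in[0,1]$ whose density is the square of a fixed smooth, real, compactly supported function. Define $\Lambda$ as the law of $b=(1-\eta)b^0+\eta b^1$, where

$$b^0=\frac1R\sum_{\text{leaves }v}\delta_{x^v}\otimes\Gamma_v,\qquad b^1=\frac1R\sum_{i=1}^R\delta_{x^i}\otimes\big(U+\xi_i(\Gamma_i-U)\big).$$

### C.2 A wrong first guess is costly

**Lemma 8.** *With probability at least $1-\eta$, every action $a$ whose guess differs from $e^*$ satisfies $V_1(b)-Q_1(b,a)\ge(1-1/d)^h-(h+4)\eta$.*

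*Proof.* Consider three properties.

(a) All labels in the tree are distinct.

(b) For each node at depth $t-1<h$ and each $s\ne\sigma_t$, at most a fraction $2\eta$ of the leaves below it have a safe entry at $\sigma_1\dots\sigma_{t-1}s$.

(c) For each node $v$ at depth $1\le t<h$, each $\alpha\in[d]^t$ not correct for $J_v$, and each $e$, at most a fraction $1/d+\eta$ of the children $w$ of $v$ have $J_w(\alpha)=e$.

Each fraction is an average of at least $2^L$ conditionally independent indicators. By Hoeffding's inequality, some property fails with probability at most $2/R+2R(k+d^h)\exp(-2\eta^22^L)$. This is at most $\eta$ for large $L$, because $k\le2^L$. Assume that all three hold.

Under $b^0$, the state is generated by a uniform walk $v_0,v_1,\dots,v_h$ from the root to a leaf. Using the probes $\sigma$, a controller observes the labels along this walk and identifies its nodes. Let it guess $e^*$ first. At $v_t$, let it guess the value that $\Gamma_{v_t}$ assigns to its current word. The word stays correct and the reward is $1$. By (5), $V_1(b)\ge1-\eta$.

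Now take any deterministic policy under $b^0$ with $e_1\ne e^*$. If it first departs from $\sigma$ at time $t\le h$, this event and the probe used are determined by $v_{t-1}$. By (b), the probability that it departs from $\sigma$ and is rewarded is at most $2\eta$.

If it never departs, its guesses are those it makes when fed the labels of $v_1,\dots,v_h$. Consider this sequence of guesses, in which guess $t+1$ is a function of $v_t$. The word is not correct at $v_1$. By (c), it remains incorrect at each subsequent node with conditional probability at least $1-1/d-\eta$. If it is incorrect at the leaf, the final guess fails with probability $1-1/d$. Hence

$$Q_1(b^0,a)\le1-(1-1/d-\eta)^h+2\eta\le1-(1-1/d)^h+(h+2)\eta.$$

Finally, $Q_1(b,a)\le Q_1(b^0,a)+\eta$ by (5). ∎

### C.3 The noise smooths every decision rule

Fix features $f=f_1$ with $K\ge1$. Let $\mathcal S$ consist of $\sigma$, the degrees, the labels, the arrays $x^v$ and the noise pairs. It is independent of $e^*$. Put $F(x,\Gamma)=\sum_jf(x,j)(\Gamma-U)(j)$. Then

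$$\frac R{1-\eta}\,b(f)=z_0+\sum_{\text{leaves }v}F(x^v,\Gamma_v)+B\zeta. \tag{12}$$

Here $z_0$ is determined by $\mathcal S$, the $K\times R$ matrix $B$ has columns $F(x^i,\Gamma_i)$, and $\zeta=\eta\xi/(1-\eta)$.

Let $\mathcal C_i$ be the class of functions $\Phi:\mathbb R^K\to\mathbb R$ with the following property. For every $z$, the map $a\mapsto\Phi(z+Ba)$ is smooth on $\mathbb R^R$, and its derivatives of orders $0,\dots,i$ along unit vectors are bounded by $1$.

**Lemma 9.** *For any measurable $\varphi:\mathbb R^K\to[0,1]$, the function $\Phi(z)=\mathbb E_\zeta\,\varphi(z+B\zeta)$ satisfies $\Phi/C\in\mathcal C_{2^h}$.*

*Proof.* Let $\chi^2$ be the density of $\zeta_1$ and put $\chi_R=\chi^{\otimes R}$. Then $\Phi(z+Ba)=\int\varphi(z+B\zeta)\chi_R(\zeta-a)^2\,d\zeta$. By Leibniz's rule and Cauchy–Schwarz, it suffices to bound the derivatives of $\chi_R$ in $L^2$.

For unit vectors $a_1,\dots,a_i$, Plancherel's identity gives

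$$\|\partial_{a_1}\cdots\partial_{a_i}\chi_R\|_2^2=\mathbb E\prod_{l=1}^i\langle a_l,\Omega\rangle^2.$$

The coordinates of $\Omega$ are independent with density $|\hat\chi|^2$. They are symmetric and have all moments. The inequalities of Hölder, Khintchine and Jensen bound the right side by $C\,\mathbb E\Omega_1^{2i}$, independently of $R$. ∎

For a finitely supported signed measure $\mu$ on $\mathbb R^K$, put $\|\mu\|_i=\sup_{\Phi\in\mathcal C_i}|\mu(\Phi)|$. Convolution with a probability measure does not increase this seminorm. Moreover,

$$\|\mu*\mu'\|_{2i}\le\|\mu\|_i\,\|\mu'\|_i. \tag{13}$$

Indeed, if $\Phi\in\mathcal C_{2i}$, its derivatives of order at most $i$, in the sense above, belong to $\mathcal C_i$. Hence $z\mapsto\int\Phi(z+z')\,\mu'(dz')$ belongs to $\|\mu'\|_i\,\mathcal C_i$.

Next put $|u|_B=\inf\{|a|:Ba=u\}\in[0,\infty]$ and

$$\lambda(x)=\max\Big(\frac1R,\ \max_{\Gamma\in\mathcal P}\min\big(1,|F(x,\Gamma)|_B^2\big)\Big),\qquad \tilde K=R\,\bar{\mathbb E}\lambda,$$

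where $\bar{\mathbb E}$ averages over a uniform array $x$. These quantities depend only on the noise pairs. We claim that

$$\mathbb E\tilde K\le1+2|\mathcal P|K\le CK. \tag{14}$$

To see this, append to $B$ the column $u=F(x,\Gamma)$ of one more independent noise pair. The orthogonal projection onto the row space of the enlarged matrix has trace at most $K$. By exchangeability, its last diagonal entry has mean at most $K/(R+1)$.

One minus this entry is the largest squared last coordinate of a vector of norm at most one in the kernel, which is $1/(1+|u|_B^2)$. The entry is therefore at least $\frac12\min(1,|u|_B^2)$. Bounding the maximum over $\mathcal P$ by a sum gives (14).

### C.4 Detection requires two children

Condition on $\mathcal S$. For a node $v$ at depth $t\ge1$, let $\mu_v^J$ be the law of the sum of $F(x^{v'},\Gamma_{v'})$ over the leaves $v'$ below $v$, when $J_v=J$. Define

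$$\kappa_v=\tfrac12\max_{J,J'}\|\mu_v^J-\mu_v^{J'}\|_{2^{h-t+1}}\in[0,1].$$

**Lemma 10.** *At a leaf, $\kappa_v\le\lambda(x^v)$. At any other non-root node, $\kappa_v\le2\sum_{w\ne w'}\kappa_w\kappa_{w'}$, where the sum is over ordered pairs of children. Furthermore,*

$$\mathbb P(e_1=e^*\mid\mathcal S)\le\frac1d+C\sum_{v\text{ at depth }1}\kappa_v. \tag{15}$$

*Proof.* At a leaf we may assume $\lambda(x^v)<1$. Then $F(x^v,\Gamma_v)=Ba$, where $a$ is obtained by applying the pseudo-inverse of $B$, and $|a|^2\le\lambda(x^v)$. By (11), $\mathbb E[a\mid J_v]=0$. Taylor's formula gives $\|\mu_v^J-\delta_0\|_2\le\lambda(x^v)/2$ for every $J$.

At an internal node, write $\mu_w^\Gamma=\sum_{J'}\Gamma(J')\mu_w^{J'}$ and $\Delta_w=\mu_w^\Gamma-\mu_w^U$. Then $\|\Delta_w\|_{2^{h-t}}\le2\kappa_w$. Let $\mu(s)$ be the convolution, over the children $w$, of $\mu_w^U+s\Delta_w$. Each factor is a probability measure for $s\in[0,1]$, and $\mu_v^J$ is the mean of $\mu(1)$ under $\Gamma\sim\mathcal G(J)$.

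Expand at $s=0$. The term $\mu(0)$ does not depend on $J$, and $\mu'(0)$ has mean zero by (11). By (13), the remainder has seminorm at most $2\sum_{w\ne w'}\kappa_w\kappa_{w'}$. This proves the second bound.

Finally, let $\Phi_e(z)$ be the probability of guessing $e$ when the sum over leaves in (12) equals $z$. Then $\sum_e\Phi_e=1$, and Lemma 9 applies to each $\Phi_e$. Given $e^*=e$, that sum has law $\mu^e$, the convolution of the $\mu_v^e$ at depth one. Replacing one factor at a time gives $\|\mu^e-\mu^1\|_{2^h}\le2\sum_v\kappa_v$. Since $\mathbb P(e_1=e^*\mid\mathcal S)=d^{-1}\sum_e\mu^e(\Phi_e)$, we obtain (15). ∎

### C.5 Averaging over degrees and probes

Fix the noise pairs, $\sigma$ and the degrees. For a uniform array $x$, let $\mathcal F_t$ be generated by $x_{\sigma_1},\dots,x_{\sigma_1\dots\sigma_t}$. Define $u_h=\lambda$ and, for $t=h-1,\dots,1$,

$$T_t=D_{t+1}\,\bar{\mathbb E}[u_{t+1}\mid\mathcal F_t],\qquad u_t=\min(1,T_t^2).$$

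Given the labels on the path to an internal node $v$, the variables $\kappa_w$ of its children are independent. A safe label has density at most $1/\eta$ with respect to a uniform symbol. Backward induction with Lemma 10 shows that, at depth $t$, the conditional mean of $\kappa_v$ is at most $C_tu_t$ evaluated at those labels, where $C_h=1$ and $C_t=2C_{t+1}^2/\eta^2$. By (15),

$$\mathbb P(e_1=e^*\mid\text{noise pairs},\sigma,\text{degrees})\le\frac1d+C\min\big(1,D_1\bar{\mathbb E}u_1\big). \tag{16}$$

**Lemma 11.** *For any function $\lambda$ with values in $[1/R,1]$, the mean of $\min(1,D_1\bar{\mathbb E}u_1)$ over $\sigma$ and the degrees is at most $C\tilde K/(kL)^{h-1}$.*

*Proof.* Put $\delta=2^{-L/4}$. By (10), we may assume $\tilde K\le1/\delta$. Define

$$\omega(T)=\min(T,1/T),\qquad N_t=D_{t+1}\cdots D_h,\qquad M_t=\bar{\mathbb E}[\lambda\mid\mathcal F_t],\qquad W_t=N_tM_t.$$

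Note that $W_0=\tilde K$. Since $u_t=T_t\,\omega(T_t)$, unrolling the recursion gives

$$u_t=N_t\,\bar{\mathbb E}\Big[\lambda\prod_{s=t}^{h-1}\omega(T_s)\,\Big|\,\mathcal F_t\Big],\qquad D_1\bar{\mathbb E}u_1=R\,\bar{\mathbb E}\Big[\lambda\prod_{s=1}^{h-1}\omega(T_s)\Big]. \tag{17}$$

*Step 1: restriction to large jumps.* We have $T_t\le W_t$, so $u_t\le W_t\,\omega(W_t)$. For $1\le t<h$, the $\mathcal F_t$-measurable event $\{\omega(W_t)<\delta\}$ therefore contributes at most $(R/N_t)\,\delta\,\bar{\mathbb E}W_t=\delta\tilde K$ to the last expression in (17).

Outside these events, $M_t/M_{t-1}=D_tW_t/W_{t-1}\ge2^L\delta^2$. So the event

$$E_\sigma=\{M_t\ge2^{L/2}M_{t-1}\text{ for }t=1,\dots,h-1\}$$

occurs. This event does not depend on the degrees. Let $\mathbb P_\lambda$ be the law on arrays with density $\lambda/\bar{\mathbb E}\lambda$. We have shown that

$$D_1\bar{\mathbb E}u_1\le h\delta\tilde K+\tilde K\,\mathbb E_\lambda\Big[\mathbf 1_{E_\sigma}\prod_{t=1}^{h-1}\omega(T_t)\Big]. \tag{18}$$

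*Step 2: the degrees.* For every $T>0$, $\sum_{i\in\mathbb Z}\omega(2^iT)\le4$. The variable $T_t$ is proportional to $D_{t+1}$ and does not depend on $D_1,\dots,D_t$. Summing over $D_2$, then $D_3$, and so on, gives the pointwise bound

$$\sum_{D_2,\dots,D_h}\ \prod_{t=1}^{h-1}\omega(T_t)\le4^{h-1}. \tag{19}$$

*Step 3: the probes.* Fix $\sigma_1,\dots,\sigma_{t-1}$ and condition on $\mathcal F_{t-1}$. The conditional density of $\mathbb P_\lambda$ is $\lambda/M_{t-1}\le R$. Its relative entropy with respect to the uniform law is thus at most $\log R$.

Let $p_s$ be the marginal density of the entry $x_{\sigma_1\dots\sigma_{t-1}s}$. It equals $M_t/M_{t-1}$ when $\sigma_t=s$. These $k$ entries are independent under the uniform law, so superadditivity of relative entropy gives

$$\sum_{s=1}^k\bar{\mathbb E}\big[p_s\log p_s-p_s+1\mid\mathcal F_{t-1}\big]\le\log R=2hL\log2.$$

The integrand is nonnegative. When $p_s\ge2^{L/2}$ and $L\ge6$, it is at least $p_s(L/4)\log2$. Hence

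$$\sum_{s=1}^k\mathbb P_\lambda\big(p_s\ge2^{L/2}\mid\mathcal F_{t-1}\big)\le8h.$$

Applying this for $t=h-1,\dots,1$ in turn yields

$$\sum_{\sigma_1,\dots,\sigma_{h-1}}\mathbb P_\lambda(E_\sigma)\le(8h)^{h-1}. \tag{20}$$

There are $(kL)^{h-1}$ choices of $(\sigma_1,\dots,\sigma_{h-1},D_2,\dots,D_h)$. By (18)–(20), the mean in the lemma is at most $\tilde K\big(h\delta+(32h/(kL))^{h-1}\big)$. We conclude with (10). ∎

Combining (14), (16) and Lemma 11,

$$\mathbb P(e_1=e^*)\le\frac1d+\frac{CK}{(kL)^{n-2}}. \tag{21}$$

If $K\le c(m\log q)^{n-2}$ with $c$ small, the right side is at most $1/d+\eta$. By Lemma 8 and (9), the first term of (6) alone exceeds $\varepsilon$ on average. ∎

## D Proofs of Corollary 4 and Proposition 5

For the lower bounds in Corollary 4 we use Appendix C with $d=m$.

**(i)** Taking $\nu=\mathcal N(0,(1+\rho)\mathrm{Id}_p)$ bounds the left side of (2) by $\frac p2\log(1+\rho)$, so Theorem 2 gives the upper bound. By the Gaussian channel coding theorem (Cover & Thomas, 2006), there are $q=e^{\Omega(p)}$ codewords of squared norm at most $\rho p$ whose maximal decoding error tends to $0$. Transmit the symbols of Appendix C with this code. Added noise cannot increase $Q_1$, and it lowers $V_1$ by at most $h$ times the decoding error. Lemma 8 thus holds up to $o(1)$, and (21) is unchanged.

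**(ii)** Rewards after time $n$ total at most $\gamma^n$. Apply Theorem 2 to the first $n$ decisions, with accuracy $\varepsilon-\gamma^n$. For the lower bound, let a success in Appendix C earn reward $1$ at every time from $n$ on. This multiplies all values by $\gamma^{n-1}$.

**(iii)** Theorem 2 covers every law of $b_1$. For the lower bound, take the prior $\mu=\int b\,\Lambda(db)$. In initial state $x$, let the first observation be a belief drawn from $b(x)\Lambda(db)/\mu(x)$. The posterior is then the observed belief, which has law $\Lambda$. There are at most $Cq^h$ initial states. Taking for $\nu$ the uniform mixture of their observation laws bounds the capacity by $h\log q+\log C$.

**(iv)** Round the actions of a deterministic policy, viewed as a function of the observations, to a net of mesh $\theta$. Coupling the two processes step by step shows that $J$ changes by $O(n\theta)$. Choose $\theta$ so that this is at most $\varepsilon/2$, and apply Theorem 2 to the net with accuracy $\varepsilon/2$. ∎

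**Proposition 5.** Two of the draws come from the same leaf with probability at most $N^2/R$. Since $R\ge q^{1/3}/C$, this is at most $\eta$ for large $q$. Given $\mathcal S$, the tables $J_v$ and a choice of distinct leaves, (11) shows that the tables $j$ drawn at these leaves are independent and uniform. Draws from $b^1$ do not depend on $e^*$ either. Hence $\mathbb P(e_1=e^*)\le1/d+\eta$, and we conclude with Lemma 8 and (9). ∎
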